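\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}(\mu,P_{W|S})}

\begin{document}
\title{Simplifying the Proof of the Individual Sample Mutual Information Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the bound of Bu, Zou and Veeravalli on the generalization error in terms of the mutual information between the learned hypothesis and single training samples. The proof consists of the inequality $\log v\le v-1$ followed by a rescaling. It uses no variational representation of relative entropy, no formula for the inverse of a Legendre dual, and no limiting argument. Both sides of the bound are obtained for an arbitrary majorant of the cumulant generating function. The two steps are classical, and the contribution is to show that they suffice for the theorem at full strength.
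\end{abstract}

\section{Introduction}

A learning algorithm is trained on one set of data and then used on another, so one would like to know how far its training error understates its error in use. Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR} showed that this gap is small on average when the output of the algorithm carries little information about the training set. For a deterministic algorithm with continuous data, however, that information is often infinite. Bu, Zou and Veeravalli \cite{BZV} showed that it is enough to measure the information about one sample at a time. Their result is called the individual sample mutual information (ISMI) bound, and its proof is the subject of this paper.

We keep the notation of \cite{BZV}. The training set $S=(Z_1,\dots,Z_n)$ has independent entries with common law $\mu$ on a space $\mathcal Z$. An algorithm is a Markov kernel $P_{W|S}$ that returns a hypothesis $W\in\mathcal W$. Given a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, the \emph{population risk} and the \emph{empirical risk} are
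\begin{equation}
 L_\mu(w)\triangleq\E_{Z\sim\mu}[\ell(w,Z)],\quad
 L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i),
\end{equation}
and the \emph{generalization error} is
\begin{equation}
 \gen\triangleq\E[L_\mu(W)-L_S(W)].
\end{equation}

\subsection*{Main Contributions and Related Works}

The ISMI bound \cite[Theorem 2]{BZV} controls $\gen$ by the average of the numbers $\psi^{*-1}(I(W;Z_i))$. Here $\psi$ majorizes a cumulant generating function (CGF), $\psi^*$ is its Legendre dual, and $\psi^{*-1}(y)=\inf\{x\ge0:\psi^*(x)\ge y\}$ is the \emph{lower} generalized inverse of $\psi^*$. Replacing $\psi^*(x)\ge y$ by $\psi^*(x)>y$ gives the \emph{upper} inverse.

The proof in \cite{BZV} imports two results. One is the Donsker--Varadhan representation of relative entropy. The other is the formula
\begin{equation}\label{eq:inversion}
 \psi^{*-1}(y)=\inf_{0<\lambda<b}\frac{y+\psi(\lambda)}{\lambda}
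\end{equation}
for convex $\psi$ on $[0,b)$ with $\psi(0)=\psi'(0)=0$, quoted from \cite[Lemma 2.4]{BLM}. Jiao, Han and Weissman \cite[Theorem 2]{JHW} had taken the same route, and the underlying estimate is the transportation lemma \cite[Lemma 4.18]{BLM}.

Shortcuts are known for each half of this argument. Hellstr\"om and Durisi \cite{HD}, whose approach is the closest to ours, replace the variational representation by a change of measure and Jensen's inequality. They treat sub-Gaussian losses, for which the best $\lambda$ is explicit. Xu and Raginsky \cite[Lemma A.1]{XR2} keep the variational representation and work with the upper inverse, and Hellstr\"om and Guedj \cite{HG} also use an upper inverse. Pinelis \cite[Propositions 1.4 and 1.5]{Pin} gives a one-line proof of \eqref{eq:inversion} for the upper inverse, and shows that the lower inverse is its left limit. To reach the statement in \cite{BZV} from these results, one must still identify the two inverses, for instance by concavity at $y>0$ and a limit at $y=0$.

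We bound the lower inverse directly from its definition. This removes the minimization over $\lambda$, the formula \eqref{eq:inversion}, and the comparison of the two inverses. The convexity and derivative conditions on $\psi$ are then never used, and the only analytic input is $\log v\le v-1$. We know of no proof of the full statement that uses less.

The saving is modest, since the earlier proofs are already short, and neither of our steps is a new inequality. The first is the textbook proof of Gibbs' inequality, applied to an exponential weight normalized as in \cite{HD}. Its integrated form is Kullback's inequality \cite{Kul}, on whose proof we claim no improvement. The second is the familiar chord inequality for a convex function vanishing at the origin, applied to one affine function at a time. The simplification lies in letting this second step replace all of the inversion theory.

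Section \ref{sec:pre} gives the definitions. Section \ref{sec:main} proves the ISMI bound and its sub-Gaussian forms, without relying on any of the results cited above. Section \ref{sec:example} explains by an example how the bound must be read when the information is infinite.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base $e$, and $\E_P$ denotes expectation under $P$. Recall that
\begin{equation}\label{eq:log}
 \log v\le v-1,\qquad v>0,
\end{equation}
with equality only at $v=1$.

\begin{definition}
If a probability measure $P$ has a density $r$ with respect to a probability measure $Q$, their relative entropy is $D(P\|Q)\triangleq\E_P[\log r]$. Otherwise it is $\infty$. The mutual information is $I(W;Z)\triangleq D(P_{W,Z}\|P_W\otimes P_Z)$.
\end{definition}

The density is positive $P$-almost surely, and every measurable $g\ge0$ satisfies
\begin{equation}\label{eq:change}
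 \E_P[g/r]=\E_Q[g\mathbf 1_{\{r>0\}}]\le\E_Q[g].
\end{equation}
The usual basic facts follow from $\log r\ge1-1/r$, whose right side is $P$-integrable with nonnegative mean. Namely, $D(P\|Q)\in[0,\infty]$; if it is finite, then $\log r$ is $P$-integrable; and if it is zero, then $r=1$ $P$-almost surely, so $P=Q$.

\begin{definition}
An integrable random variable $X$ has CGF
\begin{equation}
 \Lambda_X(\lambda)\triangleq\log\E[e^{\lambda(X-\E X)}].
\end{equation}
\end{definition}

Since $e^u\ge1+u$, a CGF is nonnegative, and so is every majorant of it.

\begin{definition}
Let $0<b\le\infty$, and let $\psi:[0,b)\to\mathbb R$ be any function. For $x,y\in[0,\infty)$, put
\begin{align}
 \psi^*(x)&\triangleq\sup_{0\le\lambda<b}\big(\lambda x-\psi(\lambda)\big),\\
 \psi^{*-1}(y)&\triangleq\inf\{x\ge0:\psi^*(x)\ge y\},\label{eq:inverse}
\end{align}
and put $\psi^{*-1}(\infty)\triangleq\infty$.
\end{definition}

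The value at $\infty$ is the one that \eqref{eq:inversion} assigns in \cite{BZV}.

\section{A Direct Proof of the Bound via $I(W;Z_i)$}\label{sec:main}

We first compare the means of one function under two measures, and then apply the comparison to each training sample.

\subsection{Decoupling Estimate}

\begin{theorem}\label{thm:decouple}
Let $D=D(P\|Q)<\infty$. Suppose that $\E_Q[X]=0$ and $\log\E_Q[e^{\lambda X}]\le\psi(\lambda)$ for all $\lambda\in[0,b)$. Then $\Delta=\E_P[X]$ exists in $[-\infty,\infty)$, and
\begin{equation}
 \Delta\le\psi^{*-1}(D).
\end{equation}
\end{theorem}

\begin{proof}
Let $r=dP/dQ$. For $\lambda\in[0,b)$, taking $v=e^{\lambda X-\psi(\lambda)}/r$ in \eqref{eq:log} gives, $P$-almost surely,
\begin{equation}\label{eq:pointwise}
 \lambda X-\psi(\lambda)\le\log r+\frac{e^{\lambda X-\psi(\lambda)}}{r}-1.
\end{equation}
By \eqref{eq:change} and the hypothesis, the right side is $P$-integrable with mean at most $D$. Any $\lambda>0$ then shows that $\Delta$ exists and $\Delta<\infty$.

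We may assume that $\Delta>0$. Then $P\ne Q$, so $D>0$. For $0\le t<1$, using $\psi\ge0$ and then \eqref{eq:pointwise}, we get
\begin{equation}\label{eq:scale}
 \psi^*(t\Delta)\le t\sup_{0\le\lambda<b}\E_P[\lambda X-\psi(\lambda)]\le tD<D.
\end{equation}
Hence every $x\ge0$ with $\psi^*(x)\ge D$ is at least $\Delta$.
\end{proof}

The choice $P=P_{W,Z}$, $Q=P_W\otimes P_Z$ and $X=\pm(f-\E_Q[f])$ gives both parts of the decoupling estimate \cite[Theorem 1]{BZV} for a function $f(W,Z)$.

\subsection{Individual Sample Mutual Information Bound}

From now on $Q=P_W\otimes\mu$, and $(\widetilde W,\widetilde Z)$ has law $Q$. The next statement is \cite[Theorem 2]{BZV}, with no regularity required of $\psi_\pm$.

\begin{theorem}\label{thm:main}
Let $-\infty\le b_-<0<b_+\le\infty$. Assume that $\ell(\widetilde W,\widetilde Z)$ is integrable, and that its CGF is at most $\psi_+(\lambda)$ for $\lambda\in[0,b_+)$ and at most $\psi_-(-\lambda)$ for $\lambda\in(b_-,0]$. Then
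\begin{align}
 \gen&\le\frac1n\sum_{i=1}^n\psi_-^{*-1}\big(I(W;Z_i)\big),\label{eq:upper}\\
 -\gen&\le\frac1n\sum_{i=1}^n\psi_+^{*-1}\big(I(W;Z_i)\big).\label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
If some $I(W;Z_i)$ is infinite, so are both right sides. Otherwise, let $X=\E_Q[\ell]-\ell$. Since $\E[L_\mu(W)]=\E_Q[\ell]$,
\begin{equation}\label{eq:average}
 \gen=\frac1n\sum_{i=1}^n\E_{P_{W,Z_i}}[X].
\end{equation}
Apply Theorem \ref{thm:decouple} with $P=P_{W,Z_i}$ to each term. The pair $(X,\psi_-)$ gives \eqref{eq:upper}, and the pair $(-X,\psi_+)$ gives \eqref{eq:lower}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also holds if $\psi^{*-1}$ is read as the right side of \eqref{eq:inversion}, and this can be seen without proving that formula. For finite $y$, the point $x=(y+\psi(\lambda))/\lambda$ belongs to the set in \eqref{eq:inverse}, so it is at least $\psi^{*-1}(y)$.
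\end{remark}

The two sub-Gaussian bounds of \cite[Proposition 1]{BZV} differ only in how the loss is centered. Call a random variable $R$-sub-Gaussian, where $R>0$, if its CGF is at most $R^2\lambda^2/2$ on $\mathbb R$.

\begin{proposition}
Assume either that $\ell(\widetilde W,\widetilde Z)$ is $R$-sub-Gaussian, or that $\ell(w,\widetilde Z)$ is $R$-sub-Gaussian for each $w\in\mathcal W$. Then, whenever the right side is finite,
\begin{equation}
 |\gen|\le\frac1n\sum_{i=1}^n\sqrt{2R^2I(W;Z_i)}.
\end{equation}
\end{proposition}

\begin{proof}
For $\psi(\lambda)=R^2\lambda^2/2$ on $[0,\infty)$ we have $\psi^*(x)=x^2/(2R^2)$ and $\psi^{*-1}(y)=\sqrt{2R^2y}$. The first case is thus Theorem \ref{thm:main}. In the second case, let $X(w,z)=L_\mu(w)-\ell(w,z)$. Integrating over $z$ first gives $\E_Q[e^{\pm\lambda X}]\le e^{\psi(\lambda)}$. In particular $X$ is $Q$-integrable, and $\E_Q[X]=0$ by Fubini's theorem. Theorem \ref{thm:decouple}, applied to $\pm X$, shows that $X$ is $P_{W,Z_i}$-integrable and that its mean is at most $\sqrt{2R^2I(W;Z_i)}$ in absolute value. The identity \eqref{eq:average} holds for this $X$ by the definition of the generalization error, and the claim follows.
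\end{proof}

\section{An Example with Infinite $I(W;Z_i)$}\label{sec:example}

The convention $\psi^{*-1}(\infty)=\infty$ does not weaken Theorem \ref{thm:main}: the statement would be false if \eqref{eq:inverse} were used at $y=\infty$.

Let $n=1$, let $Z_1$ be uniform on $[0,1]$, and take $W=Z_1$ and $\ell(w,z)=\mathbf 1_{\{w\ne z\}}$. The empirical risk is $0$ and the population risk is $1$, so $\gen=1$. The law of $(W,Z_1)$ is carried by the diagonal, which is $Q$-null, so $I(W;Z_1)=\infty$. Under $Q$ the loss equals $1$ almost surely, and we may take $\psi_\pm\equiv0$ on $[0,\infty)$. These functions meet all the conditions in \cite{BZV}. But $\psi_-^*(x)=\infty$ for every $x>0$, so \eqref{eq:inverse} at $y=\infty$ would turn \eqref{eq:upper} into $1\le0$.

\section{Conclusions}

The ISMI bound of Bu, Zou and Veeravalli follows from the pointwise inequality \eqref{eq:pointwise}, the rescaling \eqref{eq:scale}, and an average over the samples. The formula \eqref{eq:inversion} remains a convenient way to evaluate the bound, but neither it nor the variational representation of relative entropy is needed to prove it.

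\end{document}
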